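\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Win}{\mathsf{B}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Locate}{\textsc{Locate}}
\newcommand{\BackProject}{\textsc{BackProject}}
\newcommand{\Refine}{\textsc{Refine}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator{\sinc}{sinc}
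\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Jet}{Jet}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\err}{err}

\title{Super-resolution from Few Projections in Any Constant Dimension:\\ Sharp Exponents at the Diffraction Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many imaging systems see an object only through projections, that is, through its Fourier transform on a few central slices. We ask how many $r$-dimensional slices are needed to recover $k$ point sources in $\R^d$ robustly, for constant $d>r$. The noise is an arbitrary square-integrable function, fixed before the slices are drawn. The squared error should be at most a constant times the sum of the noise energy and $\delta$ times the signal energy.

For sources at mutual distance at least $\eta$, observed in a Fourier window of side $C/\eta$ with $C$ a large constant, we show that $O(k^{1-r/d}\log(1/\delta))$ uniformly random slices suffice. This is about $k^{1/2}$ projections in the plane and $k^{1/3}$ X-ray views in space, whatever the arrangement of the sources and the size of the field of view. For sources on the Nyquist grid, and $r\ge2$, we obtain the exponent $(d-r)/(d-1)$. We prove that neither exponent can be lowered at these resolutions, even by adaptive algorithms, when $\delta$ is small and the field of view is large enough.

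The algorithm reads a number of samples nearly linear in $k$. Its running time is polynomial in $k$ and polylogarithmic in the field of view. It takes a median of limited-angle back-projections, and the analysis rests on the endpoint multilinear Kakeya inequality in its Brascamp--Lieb form.
\end{abstract}

\tableofcontents

\section{Introduction}

The resolution of an imaging system is limited by the size of the region on which it measures the Fourier transform of the object. Many systems are also limited in where they can measure inside that region. An X-ray scanner or an electron microscope records projections. By the Fourier slice theorem, the projection onto a subspace $V$ carries exactly the values of the Fourier transform on $V$. Each projection costs time or radiation dose, so one wants as few as possible.

We study this cost in the super-resolution model of Jin, Liu and Song \cite{JLS23}. Write $e_f(t)=e^{2\pi\ii f^\top t}$. An object with at most $k$ point sources gives the signal
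\[
x(t)=x^*(t)+g(t),\qquad x^*=\sum_{i}v_i e_{f_i},\qquad t\in\Win:=[-T/2,T/2]^d .
\]
The positions $f_i\in[-F,F]^d$ are called \emph{frequencies}, the terms $v_ie_{f_i}$ with $v_i\in\CC$ are called \emph{tones}, and $T$ is the \emph{duration}. The noise $g$ is any square-integrable Borel function, fixed before the algorithm makes its random choices. For a parameter $\delta\in(0,1/2]$ the \emph{noise level} $\N$ is given by
\[
\N^2:=\|g\|_T^2+\delta\sum_i|v_i|^2,\qquad\text{where}\quad \|y\|_T^2:=\frac1{T^d}\int_\Win|y(t)|^2\dd t .
\]
The task is to output $k$ tones, with sum $x'=\sum_i v_i'e_{f_i'}$, such that
\begin{equation}\label{eq:goal}
\underbrace{\min_{\pi}\sum_{i=1}^k\big\|v_ie_{f_i}-v'_{\pi(i)}e_{f'_{\pi(i)}}\big\|_T^2}_{\text{tone estimation error }\Psi}
\;+\;\underbrace{\|x'-x\|_T^2}_{\text{signal estimation error}}\;\lesssim\;\N^2 .
\end{equation}
Here $\pi$ ranges over permutations, and short lists are padded with zero tones.\footnote{The dimension $d\ge2$ is a constant. The symbols $\lesssim$, $\eqsim$, $O$ and $\Omega$ hide factors that depend on $d$. The symbol $\wt O$ also hides a constant power of $\log(k(2+FT)/\delta)$.}

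We add one restriction. Fix $1\le r<d$. A \emph{slice} is the intersection of $\Win$ with an $r$-dimensional linear subspace, and all samples must lie on a small number of slices. Radial lines are the case $r=1$. Parallel-beam X-ray views of a solid are the case $d=3$, $r=2$.

Two approaches suggest themselves. One can separate the tones inside each slice and solve a lower-dimensional problem there. As \cite{JLS23} point out for $r=1$, this lengthens the duration by a power of $k$, which means giving up resolution. Alternatively one can keep the resolution and spend a slice on each sample, which takes about $k$ slices. The earlier guarantees in Table~\ref{tab:compare} likewise need either a long duration or about $k$ slices.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Refs} & {\bf Object} & {\bf \# Slices} & {\bf Duration}\\ \hline
\cite{DDP17} & tones, no noise, $r=1$ & $d+1$ & inverse of the projected gap\\ \hline
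\cite{JLS23} & $\eta$-separated tones & $\wt O(k)$, one per sample & $O(\eta^{-1}\log(k/\delta))$\\ \hline
\cite{AFST23} & $k$ wavelets, $d=2$ & $k$, up to logarithms & whole projections\\ \hline
Theorem~\ref{thm:separated} & $\eta$-separated tones & $O(k^{1-r/d}\log(1/\delta))$ & $O(\eta^{-1})$\\ \hline
Theorem~\ref{thm:lower}(a) & $\eta$-separated tones & $\Omega(k^{1-r/d})$ & $\Theta(\eta^{-1})$\\ \hline
\end{tabular}
\caption{Number of slices in constant dimension. The models differ; see Section~\ref{sec:related}. The duration listed for \cite{JLS23} is the one for tone estimation.}
\label{tab:compare}
\end{table}

Counting suggests that much less could be enough. If the sources fill a cube at spacing $\eta\eqsim1/T$, then each projection has about $k^{r/d}$ resolution cells, and $k^{1-r/d}$ projections supply $k$ numbers. But sources can also line up, form crystals and hide behind one another. This raises the question:
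\begin{center}
\it How many projections does robust super-resolution need, for the worst arrangement of $k$ sources?
\end{center}

\subsection{Our results}

For separated sources, the count made for the cube is enough for every arrangement, up to the factor $\log(1/\delta)$.

\begin{theorem}[Separated tones]\label{thm:separated}
Let $1\le r<d$. There is a constant $C=C(d)$ such that the following holds whenever $\|f_i-f_j\|_2\ge\eta$ for all $i\ne j$ and $T\ge C/\eta$. Given
\[
O\big(k^{1-r/d}\log(1/\delta)\big)
\]
independent uniformly random slices, an algorithm takes $\wt O(k)$ non-adaptive samples on them, runs in time $\wt O(k^{\lceil d/r\rceil+1})$, and achieves \eqref{eq:goal} with probability at least $0.9$.
\end{theorem}

By Fact~\ref{fact:tone}, each $v_i$ is then recovered within $O(\N)$. Each $f_i$ is recovered within $O(\N/(T|v_i|))$ once $|v_i|$ exceeds a large constant times $\N$. The number of slices does not depend on $F$, and nothing is assumed about the phases or the dynamic range of the $v_i$.

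The same method applies to sources that occupy adjacent resolution cells of a known grid. This is the case of an image with $k$ significant voxels, with the other voxels counted in $g$.

\begin{theorem}[Tones on the Nyquist grid]\label{thm:grid}
Let $2\le r<d$, and let the $f_i$ be distinct points of $T^{-1}\Z^d$. Given
\[
O\big(k^{(d-r)/(d-1)}\log(1/\delta)\big)
\]
independent uniformly random slices, an algorithm takes $\wt O(k)$ non-adaptive samples on them, runs in time $\wt O(k^{\lceil(d-1)/(r-1)\rceil+1})$, and achieves \eqref{eq:goal} with probability at least $0.9$.
\end{theorem}

The next theorem matches the first exponent when $T\eta=O(1)$, and it matches the second exponent.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1\le r<d$ and $\mathcal C\ge1$. There are $c,\delta_0>0$, depending only on $d$ and $\mathcal C$, such that the following holds for $\delta\le\delta_0$. Consider a randomized algorithm that chooses $m$ slices, possibly adaptively, sees all of $x$ on them, and outputs a function $x'$. Say that it solves a class of inputs if $\|x'-x\|_T\le\mathcal C\N$ with probability at least $2/3$ on each of them.
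\begin{description}
\item[Part (a):] Let $T\eta\ge1$ and $F\ge2k^{1/d}\eta$. Solving all inputs with at most $k$ tones that are $\eta$-separated requires $m\ge c\,k^{1-r/d}/(T\eta)^r$.
\item[Part (b):] Let $FT\ge k^{1/(d-1)}$. Solving all inputs with at most $k$ tones on $T^{-1}\Z^d$ requires $m\ge c\,k^{(d-r)/(d-1)}$.
\end{description}
\end{theorem}

So a constant factor in resolution changes the exponent. For X-ray views in space it drops from $1/2$ on the Nyquist grid to $1/3$ for separated sources. In the plane it drops from $1$ to $1/2$. Part (a) also shows that the loss noted in \cite{JLS23} is unavoidable: polylogarithmically many radial lines need duration $k^{1-1/d}/\eta$, up to logarithms.

\begin{remark}[Equally spaced lines fail]
Let $d=2$ and take the $m$ lines at angles $\pi i/m$. Put magnitude $(-1)^j$ at angle $\pi(j+\frac12)/m$ on a large circle, for $0\le j<2m$. This classical configuration is odd under reflection in each line, so $x^*$ vanishes on all of them. Hence equally spaced lines need $m>k/2$ when $F$ is large.
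\end{remark}

{\bf Discussion.}
The guarantee holds for each fixed pair $(x^*,g)$. It does not cover signals or noise chosen after the slices are known. The running time is $\wt O(k^3)$ for planar tomography and for X-ray views in space, which is slower than the nearly linear time that \cite{JLS23} reach with unrestricted sampling. The constants are large, and we do not optimize them. On the other hand, our signal estimation needs only duration $O(1/\eta)$, whereas \cite{JLS23} use $\eta^{-1}k^{1-1/d}\log(k/\delta)$.

\subsection{Related works}\label{sec:related}

\subsubsection{Recovery from projections}

The classical rule of Crowther, DeRosier and Klug \cite{CDK70} asks for a number of planar views proportional to the diameter of the object, measured in resolution cells. For separated sources, Theorem~\ref{thm:separated} replaces this by the diameter that they would have if packed into a disc. With exact data, $k+1$ projections determine a planar distribution on $k$ points \cite{Ren52}, and far fewer generic projections determine an unweighted point set \cite{MPS08}. Those are uniqueness results and do not address noise or finite resolution.

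Recovery from radial lines is the opening experiment of Cand\`es, Romberg and Tao \cite{CRT06}. The work closest to ours is that of Dossal, Duval and Poon \cite{DDP17}. They recover noiseless point sources from $d+1$ radial lines by total variation minimization, provided that the duration exceeds a constant over the smallest gap between \emph{projected} positions. For sources filling a cube, that gap is $O(\eta/k^{1-1/d})$ by the pigeonhole principle.

Alberti, Felisi, Santacesaria and Trapasso \cite{AFST23} prove stable recovery of planar images with $k$ wavelet coefficients from about $k$ random angles. Their proof uses a restricted isometry property, and their noise may depend on the angles, so in that respect their guarantee is stronger than ours. J{\o}rgensen and Sidky \cite{JS15} study the required number of views empirically. We know of no earlier robust guarantee for arbitrary separated sources that uses $o(k)$ slices at duration $O(1/\eta)$.

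\subsubsection{Super-resolution and sparse Fourier transforms}

Recovery of separated sources from a full low-frequency window was analyzed by Cand\`es and Fernandez-Granda \cite{CF14}. Our noise model is due to Price and Song \cite{PS15} for $d=1$ and to \cite{JLS23} in general. Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ26} reduce to one dimension along radial lines. Their aim is polynomial dependence on $d$, and they measure the noise by its maximum over the queried points.

We borrow several standard tools. Locating large Fourier coefficients by hashing and testing bits goes back to \cite{GL89,GGIMS02}. Medians of independent linear estimates appear in \cite{CCF02}, and repeated estimation of a residual appears in \cite{BD09,IK14}. Order statistics of back-projections are also used in practice, for example in NMR \cite{KF04}.

\subsection{Our techniques}

Rescale so that $T=1$, and think of $d=2$, $r=1$.

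\subsubsection{A median of back-projections}

{\bf The obstacles.}
Our starting point is the packing bound $\sum_{j\ne i}\|f_i-f_j\|_2^{-1}\lesssim k^{1-1/d}/\eta$, which \cite{JLS23} prove for another purpose. It implies that a tone collides with $O(k^{1-1/d})$ others on a random line, in expectation. This would bound the interference if the colliding tones had random phases, but they may add coherently.

Let $y$ be the part of the signal that is not yet explained. Let $\sigma^2(\xi)$ be the second moment, at the pixel $\xi$, of the filtered back-projection of $y$ from one random direction. For $k$ equal collinear tones at constant spacing, the sum of $\sigma^2$ over their pixels has order $k\|y\|^2$. A variance bound for the average back-projection therefore asks for $k$ directions.

\medskip\noindent
{\bf Our approach.}
A pixel can have large variance for one range of directions, but few pixels have large variance for two. Let $\sigma_1^2$ and $\sigma_2^2$ come from two arcs of directions at a constant angle to each other. Each is a superposition of unit strips of total weight $O(\|y\|^2)$. Transversal strips overlap in area $O(1)$, so $\int\sigma_1^2\sigma_2^2\lesssim\|y\|^4$. By Cauchy--Schwarz, for any $k$ pixels,
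\[
\sum_\xi\min\{\sigma_1^2(\xi),\sigma_2^2(\xi)\}\lesssim\sqrt k\,\|y\|^2 .
\]
We therefore back-project several arcs separately and take a median, and $\sqrt k$ directions are enough.

In higher dimensions the strip count becomes the multilinear Kakeya inequality of Bennett, Carbery and Tao \cite{BCT06} and Guth \cite{Gut10}. We use the Brascamp--Lieb form proved by Zhang \cite{Zha18}. Since this is an endpoint estimate, the number of slices is independent of $F$.

\subsubsection{Making the estimates agree}

{\bf The obstacles.}
A median helps only if all arcs estimate the same quantity. Different arcs see different cones of the Fourier window, and for a general image those cones carry unrelated information.

\medskip\noindent
{\bf Our approach.}
Separation removes this obstacle. If $T\eta$ is a large constant, then a small ball inside any one cone already resolves the tones. Each arc yields its own estimate of each tone, and we take the median of these estimates.

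On the Nyquist grid we instead cover \emph{one} cone by several families of slices that nearly share its axis. These families are transversal only in the other $d-1$ dimensions. This replaces $(d,r)$ by $(d-1,r-1)$ and explains the second exponent.

\section*{Roadmap}
Section~\ref{sec:prelim} fixes notation and states the one deep result that we use. Section~\ref{sec:slices} bounds the error of the median of back-projections, and Section~\ref{sec:locate} computes these from $\wt O(k)$ samples. Section~\ref{sec:recovery} proves Theorems~\ref{thm:separated} and~\ref{thm:grid}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

From now on $T=1$, which replaces $F$ by $FT$ and $\eta$ by $T\eta$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a function. Signals and tones are normed on $\Win$. The Fourier transform is $\wh h(\zeta)=\int h\,e_{-\zeta}$, and $\sinc(z)=\sin(\pi z)/(\pi z)$. Real arithmetic, rounding, elementary functions and uniform random numbers have unit cost. We fix
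\[
n:=d^3,\qquad J:=4n+1,\qquad \Lambda:=\Z^d\cap[-F-1,F+1]^d .
\]
For a function $\varphi$ on a subset of $\Z^d$, let
\[
\|\varphi\|_{[2k]}:=\sup_{|X|\le2k}\Big(\sum_{\xi\in X}|\varphi(\xi)|^2\Big)^{1/2}.
\]
This is a norm, and it is at most the $\ell_2$ norm.

\subsection{Tones and medians}

The first fact also appears in \cite{JLS23}, and the second is folklore.

\begin{fact}[Distance between tones]\label{fact:tone}
$\|ve_f-v'e_{f'}\|\eqsim|v-v'|+|v|\min\{1,\|f-f'\|\}$.
\end{fact}
\begin{proof}
Let $s$ be the product of $\sinc$ over the coordinates of $f-f'$. Then $s\in[-\frac14,1]$ and $1-s\eqsim\min\{1,\|f-f'\|^2\}$. The squared distance is
\[
|v|^2+|v'|^2-2s\operatorname{Re}(v\overline{v'})=s|v-v'|^2+(1-s)(|v|^2+|v'|^2).
\]
Use the left side if $s\le1/2$ and the right side otherwise, together with $|v'|\le|v|+|v-v'|$.
\end{proof}

A \emph{central} member of a list $\tau_1,\dots,\tau_J$ of tones is a member $\tau_a$ that minimizes $\med_b\|\tau_a-\tau_b\|$.

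\begin{fact}[Central member]\label{fact:central}
If a majority of the $\tau_a$ lie within $\theta$ of a function $\tau$, then any central member lies within $3\theta$ of $\tau$.
\end{fact}
\begin{proof}
Each member of that majority has median distance at most $2\theta$. So a central member is within $2\theta$ of a majority of the list, and two majorities intersect.
\end{proof}

\subsection{The Kakeya--Brascamp--Lieb inequality}

For a finite measure $\mu$ on affine planes, let $|\mu|$ be its total mass and let $\mu[\xi]:=\mu\{H:\dist(\xi,H)\le1\}$. The next statement combines the finiteness criterion of Bennett, Carbery, Christ and Tao with Zhang's endpoint perturbed Brascamp--Lieb theorem.

\begin{theorem}[\cite{BCCT08,Zha18}]\label{thm:kakeya}
Let $1\le D'<D$, let $L_1,\dots,L_n:\R^D\to\R^{D'}$ be surjective linear maps, and put $p=D/(nD')$. Suppose that $\dim U\le p\sum_a\dim(L_aU)$ for every subspace $U\subseteq\R^D$. Then there are $\eps_0,C>0$, depending only on the maps, with the following property. If each $\mu_a$ is the counting measure of a finite family of affine $(D-D')$-planes whose directions are within $\eps_0$ of $\ker L_a$, then
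\[
\int_{\R^D}\prod_{a=1}^n\mu_a[\xi]^{\,p}\dd\xi\le C\prod_{a=1}^n|\mu_a|^p .
\]
\end{theorem}

The inequality extends to all finite measures on such planes. Indeed, apply it to $N$ independent planes drawn from each $\mu_a/|\mu_a|$ and divide by $N^{np}$. Then let $N\to\infty$, using the law of large numbers and Fatou's lemma.

We need many maps such that \emph{every} $n$ of them satisfy the hypothesis. The Wronskian argument below comes from the construction of subspace designs by Guruswami and Kopparty \cite{GK16}.

\begin{lemma}[Jets]\label{lem:jets}
Let $1\le D'<D\le d$, and identify $\R^D$ with the polynomials of degree less than $D$. For $a=1,\dots,J$ define the surjection $\Jet_a(Q)=(Q(a),Q'(a),\dots,Q^{(D'-1)}(a))$.
\begin{description}
\item[Property I:] The kernels of any $\lceil D/D'\rceil$ of these maps intersect only in $0$.
\item[Property II:] Any $n$ of these maps satisfy the hypothesis of Theorem~\ref{thm:kakeya}.
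\end{description}
\end{lemma}
\begin{proof}
A polynomial in the intersection has at least $D$ zeros with multiplicity, which gives Property~I.

For Property~II, the cases $\dim U\in\{0,D\}$ hold with equality, so let $0<u=\dim U<D$. The Wronskian of a basis of $U$ is a nonzero polynomial of degree less than $d^2$. If it does not vanish at $a$, then $Q\mapsto(Q(a),\dots,Q^{(u-1)}(a))$ is a bijection from $U$ to $\R^u$, and so $\dim\Jet_aU=\min\{u,D'\}$. Summing over any $n=d^3$ indices gives
\[
p\sum_a\dim\Jet_aU\ge\frac D{D'}\Big(1-\frac1d\Big)\min\{u,D'\}\ge\frac{(D-1)\min\{u,D'\}}{D'}\ge u,
\]
where the second step uses $D\le d$ and the last uses $\max\{u,D'\}\le D-1$.
\end{proof}

\section{Random slices and back-projection}\label{sec:slices}

The aim here is Lemma~\ref{lem:median}, from which both upper-bound exponents come.

\subsection{Construction of charts}

The constant $\eps=\eps(d)\in(0,1/d)$ below is chosen in Lemma~\ref{lem:transversal}.

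\begin{definition}[Chart]\label{def:chart}
A \emph{chart} is an orthonormal basis of $\R^d$. Its first vector $c$ is the \emph{axis}, and its first $r$ vectors span the \emph{base plane}. For a matrix $M\in[-\eps,\eps]^{(d-r)\times r}$ define, in the coordinates of the chart,
\[
\iota_M:\R^r\to\R^d,\quad \iota_Ms=(s,Ms),\qquad P_M:=\iota_M^\top .
\]
A \emph{random slice of the chart} is $\iota_M(\R^r)\cap\Win$ with $M$ uniform. The \emph{cone} of the chart is
\[
\Gamma(c):=\Big\{t:\ c^\top t>0,\ \ \|t-(c^\top t)c\|\le\frac{\eps}{2d}\,c^\top t\Big\}.
\]
A \emph{weight} is a measurable function $W$ with at most $d+1$ complex components that vanishes outside $\Gamma(c)\cap\Win$, is bounded by $O(1)$, and can be evaluated in time $O(1)$.
\end{definition}

All singular values of $P_M$ lie in $[1,2]$.

\begin{remark}[Uniform slices]\label{rem:haar}
In the coordinate $M$, the uniform measure on $r$-dimensional subspaces has density proportional to $\det(I+M^\top M)^{-d/2}$. This is bounded below on the cube of matrices. So rejection sampling turns a uniform slice into a random slice of a given chart with constant probability. By Markov's inequality, any $S$ independent chart slices can be obtained from $O(S)$ uniform slices with probability $0.99$.
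\end{remark}

\begin{definition}[Two families of $J$ charts]\label{def:families}
Each family has an \emph{exponent} $q\in(1,d]$.
\begin{itemize}
\item The \emph{spread family} has $q=d/r$. Take $(D,D')=(d,r)$ in Lemma~\ref{lem:jets}. Chart $a$ is any fixed chart with base plane $(\ker\Jet_a)^\perp$.
\item For $r\ge2$ and a unit vector $c$, the \emph{pencil family at $c$} has $q=(d-1)/(r-1)$. Identify $c^\perp$ isometrically with $\R^{d-1}$ and take $(D,D')=(d-1,r-1)$. Chart $a$ has axis $c$, and its base plane is the orthogonal complement in $\R^d$ of $\ker\Jet_a\subseteq c^\perp$.
\end{itemize}
\end{definition}

\subsection{Properties of charts}

\begin{lemma}[Transversality]\label{lem:transversal}
If $\eps$ is small enough, both families have the following properties.
\begin{description}
\item[Property I:] For one map $P_{M_a}$ from each of $\lceil q\rceil$ distinct charts, $\max_a\|P_{M_a}\xi\|\gtrsim\|\xi\|$ for all $\xi$.
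\item[Property II:] Let $S$ be a set of $n$ charts. For $a\in S$ let $\mu_a$ be a finite measure on planes of the form $\{\xi:P_M\xi=\zeta\}$, with $P_M$ from chart $a$. Then
\[
\int_{\R^d}\prod_{a\in S}\mu_a[\xi]^{\,q/n}\dd\xi\lesssim\prod_{a\in S}|\mu_a|^{q/n}.
\]
\end{description}
\end{lemma}
\begin{proof}
Property~I holds at $M_a=0$ by Lemma~\ref{lem:jets}, and it persists for small $\eps$. In both families $\ker P_M$ is within $O(\eps)$ of $\ker\Jet_a$. For the spread family, Property~II is therefore Theorem~\ref{thm:kakeya}.

For a pencil family write $\xi=zc+\bar\xi$ with $\bar\xi\in c^\perp$. Each plane $H$ under consideration projects to a $(d-r)$-plane in $c^\perp$ whose direction is within $O(\eps)$ of $\ker\Jet_a$. Let $\bar\mu_a$ be the image of $\mu_a$ under this projection. Since $c$ is nearly orthogonal to $H$, a line parallel to $c$ meets the $1$-neighborhood of $H$ in length at most $4$. Hence
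\[
\mu_a[zc+\bar\xi]\le\bar\mu_a[\bar\xi]\qquad\text{and}\qquad\int_\R\mu_a[zc+\bar\xi]\dd z\le4\bar\mu_a[\bar\xi].
\]
It follows that
\[
\int_\R\prod_{a\in S}\mu_a[zc+\bar\xi]^{\,q/n}\dd z
\le\prod_{a\in S}\bar\mu_a[\bar\xi]^{\,(q-1)/n}\int_\R\prod_{a\in S}\mu_a[zc+\bar\xi]^{\,1/n}\dd z
\le4\prod_{a\in S}\bar\mu_a[\bar\xi]^{\,q/n},
\]
where the last step is H\"older's inequality. Now integrate over $\bar\xi$ and apply Theorem~\ref{thm:kakeya} in $\R^{d-1}$. No constant depends on $c$.
\end{proof}

Let $y\in L^2(\Win)$, and fix a chart with a weight $W$. Define
\begin{equation}\label{eq:h}
(Ay)(\xi):=\int_\Win y\,W e_{-\xi},\qquad h_M(s):=(2\eps s_1)^{d-r}\,(yW)(\iota_Ms).
\end{equation}
The function $h_M$ is supported in $\|s\|\le\sqrt d/2$. One value of it costs at most one sample of $y$, taken on the slice. The \emph{back-projection} from that slice is $\xi\mapsto\wh{h_M}(P_M\xi)$.

\begin{lemma}[One slice]\label{lem:unbiased}
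We have $\E_M\wh{h_M}(P_M\xi)=(Ay)(\xi)$ for every $\xi$, and $\E_M\|h_M\|^2\lesssim\|y\|^2$.
\end{lemma}
\begin{proof}
Let $(s,s')\in\Gamma(c)$ in chart coordinates, and condition on all columns of $M$ but the first. Then $Ms$ is uniform on a cube of half-side $\eps s_1$. The center of this cube and the point $s'$ both have $\ell_\infty$ norm at most $\eps s_1/2$. So the density of $Ms$ at $s'$ is $(2\eps s_1)^{-(d-r)}$. Therefore
\[
\E_M\int_{\R^r}(2\eps s_1)^{d-r}\varphi(\iota_Ms)\dd s=\int_{\R^d}\varphi(t)\dd t
\]
for every integrable $\varphi$ that vanishes outside $\Gamma(c)$. Take $\varphi=yWe_{-\xi}$ for the first claim, and $\varphi(t)=(2\eps c^\top t)^{d-r}|y(t)|^2\|W(t)\|^2$ for the second.
\end{proof}

\subsection{Performance guarantees}

Fix one of the two families and a weight $W_a$ for each chart. Let $A_a$ be the corresponding operator in \eqref{eq:h}. For a random slice of chart $a$, put $\sigma_a^2(\xi):=\E_M\|\wh{h_M}(P_M\xi)\|^2$.

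\begin{lemma}[Joint size of the variances]\label{lem:variance}
For every set $S$ of $n$ charts,
\[
\sum_{\xi\in\Z^d}\prod_{a\in S}\sigma_a(\xi)^{2q/n}\lesssim\|y\|^{2q}.
\]
\end{lemma}
\begin{proof}
Let $h_M^\sharp(\zeta):=\sup\{\|\wh{h_M}(\zeta')\|^2:\|\zeta'-\zeta\|\le1+\sqrt d\}$. Because $h_M$ is supported in a fixed ball, $\wh{h_M}=\wh{h_M}*\psi$ for a fixed Schwartz function $\psi$. Cauchy--Schwarz gives
\[
\|\wh{h_M}(\zeta')\|^2\lesssim\int\|\wh{h_M}(z)\|^2\,|\psi(\zeta'-z)|\dd z .
\]
Taking the supremum and integrating, we get $\int h_M^\sharp\lesssim\|h_M\|^2$ by Plancherel's theorem.

For chart $a$, let $\mu_a$ be the image of the measure $h_M^\sharp(\zeta)\dd\zeta\dd\!\Pr(M)$ under the map $(M,\zeta)\mapsto\{\xi:P_M\xi=\zeta\}$. Lemma~\ref{lem:unbiased} gives $|\mu_a|\lesssim\|y\|^2$.

Let $\xi\in\Z^d$ and $\|\xi'-\xi\|_\infty\le1/2$. Suppose that $\|\zeta-P_M\xi'\|\le1$. Since the singular values of $P_M$ lie in $[1,2]$, the plane of $(M,\zeta)$ is within distance $1$ of $\xi'$, and $\|\zeta-P_M\xi\|\le1+\sqrt d$. The latter gives $h_M^\sharp(\zeta)\ge\|\wh{h_M}(P_M\xi)\|^2$. Integrating over these $\zeta$ and over $M$ yields $\mu_a[\xi']\gtrsim\sigma_a^2(\xi)$. The lemma now follows from Property~II of Lemma~\ref{lem:transversal}, by splitting $\R^d$ into unit cubes.
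\end{proof}

Draw $m$ independent slices from each chart. Write $h_{a,l}$ and $P_{a,l}$ for the objects attached to slice $l$ of chart $a$, and let
\[
Y_a(\xi):=\frac1m\sum_{l=1}^m\wh{h_{a,l}}(P_{a,l}\xi).
\]

\begin{lemma}[Most back-projections are accurate]\label{lem:median}
For $\xi\in\Z^d$, let $\Delta(\xi)$ be the $n$-th largest of the $J$ errors $\|Y_a(\xi)-A_ay(\xi)\|$. Then
\[
\E\|\Delta\|_{[2k]}^2\lesssim\frac{k^{1-1/q}}m\,\|y\|^2 .
\]
\end{lemma}
\begin{proof}
For $u>0$, Chebyshev's inequality and $q\le n$ give
\[
\Pr\big[\|Y_a(\xi)-A_ay(\xi)\|^2>u\big]\le\min\Big\{1,\frac{\sigma_a^2(\xi)}{mu}\Big\}\le\Big(\frac{\sigma_a^2(\xi)}{mu}\Big)^{q/n}.
\]
If $\Delta(\xi)^2>u$, then $n$ of these independent events occur. A union bound over the $O(1)$ sets of $n$ charts and Lemma~\ref{lem:variance} give
\[
\E\#\{\xi:\Delta(\xi)^2>u\}\lesssim\Big(\frac{\|y\|^2}{mu}\Big)^q .
\]
For every $u_0>0$ we have $\|\Delta\|_{[2k]}^2\le2ku_0+\int_{u_0}^\infty\#\{\xi:\Delta(\xi)^2>u\}\dd u$. Take expectations, use $q>1$, and choose $u_0=k^{-1/q}\|y\|^2/m$.
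\end{proof}

\section{Locate and estimate from few samples}\label{sec:locate}

Computing $Y_a$ directly would require whole slices and a pass over $\Lambda$. We now approximate it from $\wt O(k)$ samples. In this section $\wt O$ also hides powers of $\log(1/\gamma)$, where $\gamma$ is a failure probability.

\subsection{{\Locate}: large Fourier values on one slice}

The following routine is a version of \cite{GL89,GGIMS02}. We give the proof because $h$ is only assumed to be square-integrable.

\begin{lemma}[\Locate]\label{lem:locate}
Let $h\in L^2(\R^r)$ be supported in $\|s\|\le\sqrt d/2$, and let $K\ge1$, $F_1\ge2$ and $\gamma\in(0,1/2)$. There is a procedure $\Locate(h,K,\gamma)$ that evaluates $h$ non-adaptively and returns a list of points of $\R^r$, in total time $K\log^{O(1)}(KF_1/\gamma)$. For each fixed $\zeta$ with $\|\zeta\|\le F_1$ and $|\wh h(\zeta)|^2\ge\|h\|^2/K>0$, the list contains a point within $O(\log2K)$ of $\zeta$ with probability at least $1-\gamma$.
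\end{lemma}
\begin{proof}
After a dilation that changes $K$ and $F_1$ by constant factors, $h$ is supported in $[-\frac14,\frac14]^r$. View it as a function on the unit torus.

{\bf Reduction to an integer frequency.}
Let $L=\lceil\log_2(2\sqrt K)\rceil$. Let $\chi$ be the indicator $\chi_0$ of $[-\frac38,\frac38]^r$, convolved $L$ times with the uniform density on a centered cube of side $1/(4L)$. Then $\chi=1$ on $\supp h$, and $\chi$ is supported in the unit cube. Hence
\[
\wh h(\zeta)=\sum_{\nu\in\Z^r}\wh h(\nu)\,\wh\chi(\zeta-\nu).
\]
For $\|u\|_\infty\ge4L$ we have $|\wh\chi(u)|\le2^{-L}|\wh{\chi_0}(u)|$. By Cauchy--Schwarz and Parseval, the terms with $\|\zeta-\nu\|_\infty\ge4L$ contribute at most $2^{-L}\|h\|\le|\wh h(\zeta)|/2$. Applying Cauchy--Schwarz to the other terms, we find $\nu$ with
\[
\|\nu-\zeta\|_\infty<4L,\qquad|\wh h(\nu)|^2\ge\|h\|^2/K',\qquad K':=4K(8L+1)^r .
\]
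It suffices to list this $\nu$.

{\bf Hashing.}
Let $B$ be the least power of two above $10^5K'$, and draw $\alpha$ uniformly from the torus. Put $G(\theta)=\frac1B\sum_{j=0}^{B-1}e^{2\pi\ii j\theta}$. For $0\le b<B$ define
\[
u_b(z):=\frac1B\sum_{j=0}^{B-1}h(z+j\alpha)e^{-2\pi\ii jb/B}=\sum_{\nu'\in\Z^r}\wh h(\nu')\,G(\alpha^\top\nu'-b/B)\,e_{\nu'}(z).
\]
For a given $z$, one FFT computes all the $u_b(z)$. Let $b/B$ be closest to $\alpha^\top\nu$ modulo $1$. The coefficient $w$ of $e_\nu$ in $u_b$ then satisfies $|w|\ge\frac2\pi|\wh h(\nu)|$.

For $\nu'\ne\nu$, the number $\theta=\alpha^\top(\nu'-\nu)$, reduced to $[-\frac12,\frac12]$, is uniform. Also $|G(\alpha^\top\nu'-b/B)|^2\le\min\{1,(B\theta)^{-2}\}$, which has mean at most $4/B$. So with probability at least $3/4$,
\[
\|u_b-we_\nu\|^2\le16\|h\|^2/B\le10^{-3}|w|^2 .
\]

{\bf Reading the bits.}
Assume this bound. Let $z$ be uniform, and let $z'$ be $z$ shifted by $2^{-j}$ in coordinate $i$. With probability at least $0.98$, the error $|u_b-we_\nu|$ is at most $|w|/3$ at both points. Then the argument of $u_b(z')/u_b(z)$ is within $2\arcsin(1/3)<\pi/2$ of $2\pi\nu_i/2^j$.

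Given $\nu_i\bmod2^{j-1}$, the two possible values of $\nu_i\bmod2^j$ give opposite phases, so this test decides between them. There are $O(\log(KF_1))$ bits to find. A majority vote over $O(\log(KF_1))$ tests per bit finds them all with probability at least $2/3$. We decode every bin $b$ in this way, with shared points $z$, and repeat the whole experiment $O(\log(1/\gamma))$ times.
\end{proof}

\subsection{{\BackProject}: algorithm and guarantees}

A large value of $Y_a(\xi)$ may come from a few slices on which it is prominent, or from many slices on which it is faint. Algorithm~\ref{alg:back} tries every scale between these extremes. It takes a family of charts with weights and a constant $\kappa\in(0,1)$. It calls {\Locate} with $F_1=2\sqrt d(F+1)$.

\begin{algorithm}[ht]
\caption{$\BackProject(y)$. The constants in $\Theta$ and the constant $C_1$ are sufficiently large.}\label{alg:back}
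\begin{algorithmic}[1]
\State $m\gets\lceil k^{1-1/q}/\kappa\rceil$, \quad $K_0\gets(d+1)k/\kappa$, \quad $\gamma'\gets\gamma/(3J|\Lambda|)$.
\State Draw $m$ slices from each chart.
\For{each chart $a$, each component of $W_a$, and each power of two $K\in[1,4K_0]$}
  \For{$\Theta((K_0/K)\log K_0\log(1/\gamma'))$ independent uniform indices $l\in\{1,\dots,m\}$}
    \State Run $\Locate(\cdot,K,\gamma')$ on that component of $h_{a,l}$.
    \State For each listed $\zeta$, record the slab $\{\xi:\|P_{a,l}\xi-\zeta\|\le C_1\log K_0\}$ for chart $a$.
  \EndFor
\EndFor
\State $\mathcal X\gets$ the points of $\Lambda$ that lie in recorded slabs of $\lceil q\rceil$ distinct charts.
\State Draw $\Theta(\log(1/\gamma'))$ groups of $\Theta(K_0)$ uniform pairs $(l,s)\in\{1,\dots,m\}\times[-\frac{\sqrt d}2,\frac{\sqrt d}2]^r$.
\For{each chart $a$ and each $\xi\in\mathcal X$}
  \State Average $d^{r/2}h_{a,l}(s)e^{-2\pi\ii s^\top P_{a,l}\xi}$ over each group.\label{line:mean}
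  \State $Z_a(\xi)\gets$ the median of these averages, taken in each real coordinate.
\EndFor
\State \Return $Z_1,\dots,Z_J$, which are zero on $\Lambda\setminus\mathcal X$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\BackProject]\label{lem:back}
For every $y\in L^2(\Win)$, Algorithm~\ref{alg:back} has the following properties.
\begin{description}
\item[Property I:] It uses $Jm$ slices, $\wt O(k)$ samples at positions that do not depend on $y$, and time $\wt O(k^{\lceil q\rceil+1})$. Also $|\mathcal X|=\wt O(k^{\lceil q\rceil})$.
\item[Property II:] Put $\Delta'(\xi):=\med_a\|Z_a(\xi)-A_ay(\xi)\|$ for $\xi\in\Lambda$. There is an event $\mathcal G$ of probability at least $1-\gamma$ such that
\[
\E\big[\mathbf 1_{\mathcal G}\,\|\Delta'\|_{[2k]}^2\big]\lesssim\kappa\|y\|^2 ,
\]
with an implied constant that does not depend on $\kappa$.
\end{description}
\end{lemma}
\begin{proof}
{\bf Cost.}
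The calls at each scale $K$ cost $\wt O(K_0)$ in total, so $\wt O(k)$ slabs are recorded. By Property~I of Lemma~\ref{lem:transversal}, the intersection of slabs from $\lceil q\rceil$ distinct charts lies within $O(\log K_0)$ of the least-squares solution of their equations $P_{a,l}\xi=\zeta$. Thus $\mathcal X$ can be enumerated in time $\wt O(k^{\lceil q\rceil})$. Each of its points then costs $\wt O(k)$.

{\bf Estimation.}
Condition on the slices, and put
\[
\mathcal E:=\frac1m\sum_{a,l}\|h_{a,l}\|^2,\qquad\lambda^2:=\kappa\mathcal E/k .
\]
The term averaged in Line~\ref{line:mean} has mean $Y_a(\xi)$ and second moment at most $d^{r/2}\mathcal E$. So for each fixed $a$ and $\xi\in\Lambda$, the median of the averages is within $\lambda$ of $Y_a(\xi)$, except with probability $\gamma'$.

{\bf Location.}
Fix $a$ and $\xi\in\Lambda$ with $\|Y_a(\xi)\|>\lambda$. Some component of $Y_a(\xi)$ exceeds $\lambda/\sqrt{d+1}$ in modulus. Let $h_l$ be that component of $h_{a,l}$, and put $\beta_l:=|\wh{h_l}(P_{a,l}\xi)|^2/\|h_l\|^2$, with $0/0=0$. The bounded support gives $\beta_l\lesssim1$. By Cauchy--Schwarz,
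\[
\frac{m^2\lambda^2}{d+1}\le\Big(\sum_l\sqrt{\beta_l}\,\|h_l\|\Big)^2\le m\mathcal E\sum_l\beta_l ,
\qquad\text{so}\qquad\sum_l\beta_l\ge\frac m{K_0}.
\]
The indices with $\beta_l<1/(2K_0)$ contribute at most $m/(2K_0)$. Let $N_K:=\#\{l:\beta_l\ge1/K\}$. Grouping the other indices dyadically gives $\sum_KN_K/K\gtrsim m/K_0$, where $K$ ranges over the scales of the algorithm. Hence some scale has
\[
N_K/m\gtrsim K/(K_0\log K_0).
\]
Except with probability $2\gamma'$, one of these $N_K$ indices is drawn at that scale and {\Locate} succeeds on it. In that case $\xi$ lies in a recorded slab of chart $a$.

{\bf Combining the two.}
Let $\mathcal G$ be the event that none of these failures occurs, for any $a$ and $\xi\in\Lambda$. Then $\Pr[\mathcal G]\ge1-\gamma$. Assume $\mathcal G$. If $\xi\in\mathcal X$, then $\|Z_a(\xi)-Y_a(\xi)\|\le\lambda$ for every $a$. If $\xi\notin\mathcal X$, then fewer than $\lceil q\rceil\le n$ charts have $\|Y_a(\xi)\|>\lambda$, and the same bound holds for all the other charts.

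Fewer than $n$ charts have $\|Y_a(\xi)-A_ay(\xi)\|>\Delta(\xi)$. Since $J=4n+1$, we conclude that $\Delta'\le\Delta+\lambda$ on $\Lambda$. Therefore
\[
\E\big[\mathbf 1_{\mathcal G}\|\Delta'\|_{[2k]}^2\big]\le2\E\|\Delta\|_{[2k]}^2+4\kappa\E\mathcal E\lesssim\kappa\|y\|^2,
\]
where the last step uses Lemmas~\ref{lem:median} and~\ref{lem:unbiased}.
\end{proof}

\section{Sparse recovery}\label{sec:recovery}

Both recovery algorithms start from $x'=0$ and repeatedly apply {\BackProject} to $x-x'$, with fresh slices each time. We treat separated tones first. Until the constants $\kappa$ and $R$ are chosen in Lemma~\ref{lem:refine}, the implied constants in error bounds do not depend on them.

\subsection{Definitions and facts}

We use the spread family, with axes $c_a$. Let $\ell=2d+4$. Let $\phi$ be the density of the sum of $\ell$ independent uniform points of $[-\rho/2,\rho/2]^d$. It has $\ell-2$ continuous derivatives, and its Fourier transform is $\omega(u)=\prod_i\sinc(\rho u_i)^\ell\ge0$. Define
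\[
W_a(t):=\Big(\phi(t-c_a/4),\ \frac{\ii}{2\pi}\nabla\phi(t-c_a/4)\Big)\in\CC^{1+d}.
\]
Choose the constant $\rho$ so small that $W_a$ is supported in $\Gamma(c_a)\cap\Win$ and the first bound below holds. With $R_0:=1/(2\rho)$ we then have
\begin{equation}\label{eq:omega}
\omega(u)\ge0.9\ \text{ if }\|u\|_\infty\le\tfrac12,\qquad
\omega(u)\gtrsim1\ \text{ if }\|u\|_\infty\le R_0,\qquad
\omega(u)\le\tfrac12\ \text{ if }\|u\|_\infty\ge R_0 .
\end{equation}
Integration by parts gives the response of chart $a$ to one tone:
\[
A_a(ve_f)(\xi)=v\,\Phi_a(f-\xi),\qquad\Phi_a(u):=\omega_a(u)\cdot(1,u),\qquad\omega_a(u):=e_u(c_a/4)\,\omega(u).
\]
So each chart determines the tone by itself.

\begin{definition}[Decoder]
Let $z=(z_0,\bar z)\in\CC\times\CC^d$. Let $u$ be the point of $[-R_0,R_0]^d$ closest to $\operatorname{Re}(\bar z/z_0)$, with $u=0$ if $z_0=0$. Define $\Dec_a(\xi,z):=ve_{\xi+u}$, where $v=z_0/\omega_a(u)$.
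\end{definition}

\begin{claim}[Stability of the decoder]\label{cla:decode}
We always have $\|\Dec_a(\xi,z)\|\lesssim|z_0|$. If $\|u^*\|_\infty\le R_0$, then
\[
\|\Dec_a(\xi,z)-v^*e_{\xi+u^*}\|\lesssim\theta:=\|z-v^*\Phi_a(u^*)\|.
\]
\end{claim}
\begin{proof}
By \eqref{eq:omega} we have $|v|\lesssim|z_0|$, which is the first statement. The form of $\Phi_a$ gives $\|\bar z-z_0u^*\|\lesssim\theta$. Projecting onto the cube does not increase the distance to $u^*$, so $|z_0|\,\|u-u^*\|\lesssim\theta$. Hence $|v|\,\|u-u^*\|\lesssim\theta$. Since $\omega_a$ is Lipschitz,
\[
|v-v^*|\,\omega(u^*)\le|v|\,|\omega_a(u^*)-\omega_a(u)|+|z_0-v^*\omega_a(u^*)|\lesssim\theta .
\]
Now apply \eqref{eq:omega} and Fact~\ref{fact:tone}.
\end{proof}

\subsection{{\Refine}: algorithm}

Let $R\ge R_0+2$ be a constant, and assume $\eta\ge10R\sqrt d$. The \emph{sources}, by which we mean the nonzero true tones, are then at least $10R$ apart in $\ell_\infty$. Call a list of $k$ tones \emph{admissible} if the frequencies of its nonzero members are at least $1$ apart in $\ell_\infty$.

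\begin{algorithm}[ht]
\caption{$\Refine(v_1'e_{f_1'},\dots,v_k'e_{f_k'})$}\label{alg:refine}
\begin{algorithmic}[1]
\State $(Z_a)_a\gets\BackProject(x-x')$, where $x'=\sum_jv_j'e_{f_j'}$.
\State $z_a(\xi)\gets Z_a(\xi)+\sum_{j:\,\|f_j'-\xi\|_\infty\le R}v_j'\Phi_a(f_j'-\xi)$ for $\xi\in\Lambda$.\label{line:add}
\State $\score(\xi)\gets\med_a|z_{a,0}(\xi)|$, where $z_{a,0}$ is the first component of $z_a$.
\State Declare all points of $\Lambda$ available.
\While{fewer than $k$ points have been picked and some available point has positive score}
  \State Pick an available point $\xi$ of largest score.
  \State Output a central member of the list $(\Dec_a(\xi,z_a(\xi)))_{a=1}^J$.
  \State Make all points within $\ell_\infty$ distance $2R$ of $\xi$ unavailable.
\EndWhile
\State Pad the output to $k$ tones with zeros.
\end{algorithmic}
\end{algorithm}

The $z_a$ are supported on $|\mathcal X|+O(k)$ points, and evaluating $x'$ at all the samples takes time $\wt O(k^2)$. So {\Refine} has the cost stated in Lemma~\ref{lem:back}. Its output is admissible, because the picks are more than $2R$ apart and each output frequency is within $R_0$ of its pick.

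\subsection{{\Refine}: performance guarantees}

Fix an admissible input with tone estimation error $\Psi$, indexed so that the best matching is the identity. We split $x^*-x'$ into \emph{atoms}, each with an \emph{anchor} in $\R^d$.
\begin{itemize}
\item If $v_j,v_j'\ne0$ and $\|f_j-f_j'\|_\infty\le1$, then $v_je_{f_j}-v_j'e_{f_j'}$ is one atom, with anchor $f_j'$.
\item Otherwise each nonzero function among $v_je_{f_j}$ and $-v_j'e_{f_j'}$ is an atom, anchored at its own frequency.
\end{itemize}
Let $p_\alpha$ be the anchor of the atom $\alpha$. Let $p_j$ be the anchor of the atom containing source $j$, so that $\|p_j-f_j\|_\infty\le1$.

\begin{claim}[Atoms]\label{cla:atoms}
We have $\|x^*-x'\|^2\lesssim\Psi$. For each chart $a$,
\[
\sum_{\xi\in\Z^d}\Big\|\sum_{\alpha:\,\|p_\alpha-\xi\|_\infty>R}A_a\alpha(\xi)\Big\|^2\lesssim R^{-2}\Psi .
\]
\end{claim}
\begin{proof}
Fact~\ref{fact:tone} gives $\sum_\alpha\|\alpha\|^2\lesssim\Psi$. Every unit cube contains $O(1)$ anchors. The function $\alpha e_{-p_\alpha}$ is either constant or equal to $(v_j-v_j')+v_j(e_{f_j-f_j'}-1)$. By Fact~\ref{fact:tone} again, it and its derivatives up to order $d+1$ are $O(\|\alpha\|)$ on $[-1,1]^d$.

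Fix a smooth function $\psi\ge\mathbf 1_\Win$ supported in $[-1,1]^d$. Integrating by parts $d+1$ times gives
\[
\Big|\int\psi\,\alpha\,\overline{\alpha'}\Big|\lesssim\frac{\|\alpha\|\,\|\alpha'\|}{(1+\|p_\alpha-p_{\alpha'}\|)^{d+1}},
\qquad
\|A_a\alpha(\xi)\|\lesssim\frac{\|\alpha\|}{(1+\|p_\alpha-\xi\|)^{d+1}} .
\]
The kernel $(1+\|p_\alpha-p_{\alpha'}\|)^{-d-1}$ has row and column sums $O(1)$. The kernel $(1+\|p_\alpha-\xi\|)^{-d-1}$, restricted to distances above $R$, has row and column sums $O(1/R)$. Schur's test gives both bounds.
\end{proof}

Say that $\xi\in\Lambda$ \emph{belongs to} source $j$ if $\|\xi-p_j\|_\infty\le R$. A point belongs to at most one source. Define the ideal values and their error by
\[
z_a^*(\xi):=\begin{cases}v_j\Phi_a(f_j-\xi)&\text{if $\xi$ belongs to $j$,}\\0&\text{if $\xi$ belongs to no source,}\end{cases}
\qquad\err(\xi):=\med_a\|z_a(\xi)-z_a^*(\xi)\| .
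\]

\begin{claim}[Error in the local data]\label{cla:err}
$\|\err\|_{[2k]}^2\lesssim\|\Delta'\|_{[2k]}^2+\|g\|^2+R^{-2}\Psi$.
\end{claim}
\begin{proof}
Let $y=x-x'=g+\sum_\alpha\alpha$. Line~\ref{line:add} of {\Refine} cancels exactly the current tones in the atoms anchored within $R$ of $\xi$. What remains of those atoms is the source to which $\xi$ belongs, if there is one. Hence
\[
z_a(\xi)-z_a^*(\xi)=\big(Z_a(\xi)-A_ay(\xi)\big)+A_ag(\xi)+\sum_{\alpha:\,\|p_\alpha-\xi\|_\infty>R}A_a\alpha(\xi).
\]
So $\err(\xi)$ is at most $\Delta'(\xi)$ plus the sum, over all $J$ charts, of the norms of the last two terms. Parseval's theorem gives $\sum_\xi\|A_ag(\xi)\|^2\le\|gW_a\|^2\lesssim\|g\|^2$. Claim~\ref{cla:atoms} bounds the last term.
\end{proof}

\begin{claim}[Greedy selection]\label{cla:greedy}
The output of {\Refine} has tone estimation error $\Psi_{\rm new}\lesssim\|\err\|_{[2k]}^2$.
\end{claim}
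\begin{proof}
The modulus of the first component of $z_a^*(\xi)$ does not depend on $a$. It is $|v_j|\,\omega(f_j-\xi)$ if $\xi$ belongs to $j$, and $0$ if $\xi$ belongs to no source. The score differs from this value by at most $\err(\xi)$. For source $j$, let $\xi_j\in\Lambda$ be a grid point nearest to $f_j$. It belongs to $j$, so \eqref{eq:omega} gives
\begin{equation}\label{eq:score}
\score(\xi_j)\ge0.9|v_j|-\err(\xi_j).
\end{equation}
At most one pick belongs to each source. Call a pick \emph{accurate} if it is within $\ell_\infty$ distance $R_0$ of the frequency of a source $j$, and in that case call $j$ \emph{found}. Such a pick belongs to $j$.

{\bf Found sources.}
By Claim~\ref{cla:decode} and Fact~\ref{fact:central}, the tone output at an accurate pick $\xi$ is within $O(\err(\xi))$ of its source.

{\bf Sources that are not found.}
Let $j$ be such a source. There are three cases.

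Case (i): some pick made $\xi_j$ unavailable. Let $\xi$ be the first such pick. Then $\score(\xi)\ge\score(\xi_j)$ and $\|\xi-f_j\|_\infty\le2R+\frac12$. By separation, $\xi$ belongs to no other source, and it arises in this way for only one $j$. As $j$ is not found, \eqref{eq:omega} gives $\score(\xi)\le|v_j|/2+\err(\xi)$. With \eqref{eq:score} we get
\[
0.4|v_j|\le\err(\xi_j)+\err(\xi).
\]

Case (ii): $\xi_j$ stays available and fewer than $k$ points are picked. Then $\score(\xi_j)=0$, so $0.9|v_j|\le\err(\xi_j)$.

Case (iii): $\xi_j$ stays available and $k$ points are picked. No pick belongs to $j$, since it would be within $2R$ of $\xi_j$. There are at most $k$ sources, so the picks that belong to no source are at least as numerous as the sources that have no pick. Assign a distinct such pick $\xi$ to each source $j$ in this case. Then $\score(\xi_j)\le\score(\xi)\le\err(\xi)$, and so
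\[
0.9|v_j|\le\err(\xi_j)+\err(\xi).
\]

Each grid point is used $O(1)$ times in these bounds. Hence the sources that are not found satisfy $\sum|v_j|^2\lesssim\|\err\|_{[2k]}^2$.

{\bf Picks that are not accurate.}
At any pick $\xi$, a majority of the charts have $|z_{a,0}(\xi)|\le\score(\xi)$. Claim~\ref{cla:decode} and Fact~\ref{fact:central} with $\tau=0$ show that the output tone has norm $O(\score(\xi))$. If $\xi$ belongs to no source, then $\score(\xi)\le\err(\xi)$. If $\xi$ belongs to $j$ and is not accurate, then $j$ is not found and $\score(\xi)\le|v_j|/2+\err(\xi)$. So these output tones have total squared norm $O(\|\err\|_{[2k]}^2)$.

Finally, match each found source with the output at its pick, and match the remaining tones arbitrarily. The three bounds give the claim.
\end{proof}

\begin{lemma}[\Refine]\label{lem:refine}
For suitable constants $\kappa$ and $R$, and every admissible input,
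\[
\E[\mathbf 1_{\mathcal G}\Psi_{\rm new}]\le\tfrac12\Psi+O(\|g\|^2).
\]
\end{lemma}
\begin{proof}
We have
\[
\E[\mathbf 1_{\mathcal G}\Psi_{\rm new}]\lesssim\kappa\|x-x'\|^2+\|g\|^2+R^{-2}\Psi\lesssim(\kappa+R^{-2})\Psi+\|g\|^2,
\]
where the first step combines Claims~\ref{cla:greedy} and~\ref{cla:err} with Lemma~\ref{lem:back}, and the second uses Claim~\ref{cla:atoms}. Take $\kappa$ small and $R$ large.
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Let $C=10R\sqrt d$, $I=\lceil\log_2(1/\delta)\rceil$ and $\gamma=0.01/I$. Start from $k$ zero tones, whose error is $\Psi_0=\sum_i|v_i|^2$. Run {\Refine} $I$ times with independent randomness. Let $\Psi_i$ be the error after round $i$, and let $\mathcal G_{\le i}$ be the event that $\mathcal G$ holds in the first $i$ rounds. Conditioning on the earlier rounds, Lemma~\ref{lem:refine} gives
\[
\E[\mathbf 1_{\mathcal G_{\le i+1}}\Psi_{i+1}]\le\tfrac12\E[\mathbf 1_{\mathcal G_{\le i}}\Psi_i]+O(\|g\|^2).
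\]
Therefore $\E[\mathbf 1_{\mathcal G_{\le I}}\Psi_I]\lesssim\N^2$, while $\Pr[\mathcal G_{\le I}]\ge0.99$. By Markov's inequality, $\Psi_I\lesssim\N^2$ with probability at least $0.95$. Claim~\ref{cla:atoms} then gives $\|x'-x\|^2\lesssim\Psi_I+\|g\|^2\lesssim\N^2$.

Since $q=d/r$, the rounds use $O(Ik^{1-r/d})$ slices in total. By Remark~\ref{rem:haar} these can be obtained from $O(Ik^{1-r/d})$ uniform slices, at the cost of $0.01$ in probability. The bounds on samples and time follow from Lemma~\ref{lem:back}. The sample positions do not depend on any observed value.
\end{proof}

\subsection{Tones on the Nyquist grid}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Choose $O(1)$ unit vectors $c_i$ whose cones cover $\R^d\setminus\{0\}$. Let $\Win_i$ be the set of points of $\Win$ for which $\Gamma(c_i)$ is the first cone containing them. Let $u,u'\in\CC^\Lambda$ be the $k$-sparse coefficient vectors of $x^*$ and of the current estimate $x'$.

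In one round we run $\BackProject(x-x')$ once for each $i$, with the pencil family at $c_i$ and all weights equal to $\mathbf 1_{\Win_i}$. Call the outputs $Z_a^{(i)}$, and let $\Delta_i'$ be the errors defined in Lemma~\ref{lem:back}. In run $i$, every chart estimates the same quantity $\int_{\Win_i}(x-x')e_{-\xi}$. These quantities sum to $u(\xi)-u'(\xi)+\wh g(\xi)$. Put
\[
w:=u'+\sum_i\med_aZ_a^{(i)},
\]
taking medians of real and imaginary parts separately. Then $|w-u|\le|\wh g|+\sqrt2\sum_i\Delta_i'$ on $\Lambda$.

The new estimate $u''$ keeps the $k$ largest entries of $w$. Let $X=\supp u\cup\supp u''$. Since $u''$ is a best $k$-sparse approximation of the restriction $w_X$,
\[
\|u''-u\|_2\le\|u''-w_X\|_2+\|w_X-u\|_2\le2\|w_X-u\|_2\le2\|w-u\|_{[2k]} .
\]
Let $\mathcal G$ be the event that all runs of the round succeed. For small $\kappa$, Lemma~\ref{lem:back} and Parseval's theorem give
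\[
\E[\mathbf 1_{\mathcal G}\|u''-u\|_2^2]\le\tfrac12\|u'-u\|_2^2+O(\|g\|^2).
\]
Iterate as in the previous proof, with $\gamma$ smaller by a constant factor. The final estimate satisfies $\|u'-u\|_2^2\lesssim\N^2$. This gives \eqref{eq:goal}, because matching equal frequencies first yields $\Psi\le2\|u'-u\|_2^2$. The number of slices follows from $1-1/q=(d-r)/(d-1)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. Take $\delta_0<\mathcal C^{-2}$. An algorithm that sees nothing cannot approximate both of the constant signals $1$ and $-1$, so $m\ge1$. By decreasing $c$, we may therefore assume that $k$ is large in terms of $d$, $\mathcal C$ and $\delta_0$. In each part we give a distribution of inputs on which an algorithm with too few slices succeeds with probability less than $2/3$.

\subsection{Separated tones}

\begin{proof}[Proof of Part (a)]
{\bf The input.}
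Let $b=\lfloor k^{1/d}\rfloor$, $k_0=b^d$ and $N=b\lceil\eta\rceil$. The frequencies are the points of $\lceil\eta\rceil\cdot\{0,\dots,b-1\}^d$. They are $\eta$-separated, they lie in $[-F,F]^d$, and the functions $e_{f_i}$ are orthonormal. Let the $v_i$ be independent standard complex Gaussians.

Partition $\Win$ into cubes of side $N^{-2}$, and let $[t]$ be the center of the cube containing $t$. Set
\[
x(t):=x^*([t])+\zeta_{[t]},
\]
where the $\zeta_{[t]}$ are further independent standard complex Gaussians. Then $g=x-x^*$ satisfies $\E\|g\|^2\le1+O(k_0/N^2)$. For large $k$ we get $\E\N^2\le2\delta_0k_0$. So $\N^2\le20\delta_0k_0$ with probability at least $0.9$.

{\bf What the slices reveal.}
The algorithm learns $Hv+\zeta$, where the matrix $H$ has one row $(e_{f_i}(t))_i$ for each center $t$ of a cube met by a slice. Choosing slices adaptively does not change the likelihood of $v$. Hence, given the algorithm's coins and observations, $v$ is Gaussian with covariance $(I+H^*H)^{-1}$.

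Consider the centers of the cubes met by one subspace $V$, and write $t=t_\parallel+t_\perp$ with $t_\parallel\in V$ and $t_\perp\perp V$. Then
\[
|2\pi f_i^\top t_\parallel|\le\pi dN,\qquad|2\pi f_i^\top t_\perp|\le\pi d/N .
\]
Replace $e_{f_i}(t_\parallel)$ by its Taylor polynomial of degree $\lceil10\pi dN\rceil$, and $e_{f_i}(t_\perp)$ by its Taylor polynomial of degree $2d$. This changes $e_{f_i}(t)$ by $O(N^{-2d-1})$. The resulting functions of $t$ all lie in one space of polynomials, of dimension $O(N^r)$.

Thus $H=H_0+H_1$, where $H_0$ has rank $O(mN^r)$ and $H_1$ has entries $O(N^{-2d-1})$. There are at most $N^{2d}$ rows and $N^d$ columns, so $H_1$ has operator norm at most $1$.

{\bf The error.}
Suppose that $m<ck^{1-r/d}/\eta^r$ with $c$ small. Then $\dim\ker H_0\ge k_0/2$. So the posterior covariance has at least $k_0/2$ eigenvalues that are at least $1/2$. Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. Therefore any estimate $\wt v$ has $\|\wt v-v\|^2\ge k_0/8$ with probability at least $0.9$.

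Take $\wt v_i=\int_\Win x'e_{-f_i}$. If the algorithm succeeds, Bessel's inequality gives $\|\wt v-v\|\le\|x'-x^*\|\le(\mathcal C+1)\N$. For $\delta_0<1/(160(\mathcal C+1)^2)$, the success probability is thus at most $0.2$.
\end{proof}

\subsection{Tones on the Nyquist grid}

The hard object is a thin oscillating plate, which is visible only edge-on.

\begin{proof}[Proof of Part (b)]
{\bf The input.}
Fix a smooth function $\varphi$ of norm $1$, supported in the ball of radius $1/8$ around $(1/4,0,\dots,0)$. Let $L\ge1$ and $D=\operatorname{diag}(1,L,\dots,L)$. For a uniformly random orthogonal matrix $Q$ and a random sign, put
\[
x(t):=\pm L^{(d-1)/2}\varphi(DQ^\top t),\qquad\text{so that}\qquad\wh x(\xi)=\pm L^{-(d-1)/2}\,\wh\varphi(D^{-1}Q^\top\xi).
\]
This function is supported in $\Win$ and has norm $1$.

For $a\ge1$ let $E_a:=\{\xi\in\Z^d:\|D^{-1}Q^\top\xi\|\le a\}$. The semi-axes of this ellipsoid are at least $1$, so $|E_a|\lesssim a^dL^{d-1}$. Let $x^*$ be the part of the Fourier series of $x$ indexed by $E_a$, and let $g=x-x^*$. Since $|\wh\varphi(z)|^2\lesssim\|z\|^{-d-1}$, summing over dyadic shells gives $\|g\|^2\lesssim1/a$.

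Choose the constant $a$ large and $\delta_0$ small, so that $\mathcal C\N<1$. Then choose $L=c_1k^{1/(d-1)}$ with $c_1$ so small that $|E_a|\le k$ and $aL\le F$. The input now lies in the required class.

{\bf The error.}
The support of $x$ lies within angle $O(1/L)$ of the first column of $Q$, which is a uniform unit vector. A fixed $r$-dimensional subspace therefore meets the support with probability $O(L^{-(d-r)})$.

Fix the algorithm's coins, and consider the $m$ slices that it chooses on the zero signal. If $m<ck^{(d-r)/(d-1)}$ with $c$ small, then they all miss the support with probability at least $0.9$. In that case the algorithm returns the same $x'$ for both signs. The two signals are at distance $2$ and $\mathcal C\N<1$, so it fails on at least one of them. Its success probability is at most $0.55$.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

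In constant dimension, with noise fixed in advance, we found the exponent of $k$ in the number of projections needed for robust recovery. It is $1-r/d$ for separated sources when $T\eta$ is a large constant. It is $(d-r)/(d-1)$ for sources on the Nyquist grid when $r\ge2$. Several questions remain.

\medskip\noindent
{\bf Longer durations.}
Our upper bound does not improve as $T\eta$ grows, while our lower bound decreases like $(T\eta)^{-r}$. Do $\wt O(1+k^{1-r/d}/(T\eta)^r)$ slices always suffice?

\medskip\noindent
{\bf The factor $\log(1/\delta)$.}
At the diffraction scale this is the only gap between the upper and lower bounds. It comes from drawing fresh slices in each round.

\medskip\noindent
{\bf Running time.}
Most of the time goes into testing intersections of slabs. Can the nearly linear time of \cite{JLS23} be combined with a nearly optimal number of slices?

\medskip\noindent
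{\bf Uniform guarantees.}
Our analysis needs the signal and the noise to be independent of the slices. It does not determine how many slices are required if one set of them must work for all separated signals at once.

\end{document}
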